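# CURVE FITTING WITHOUT A SPRING CONSTANT: OPTIMAL RECOVERY UNDER RADIAL NOISE

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ points are drawn from a density that depends only on the distance to an unknown closed $C^2$ curve $\Gamma\subset\mathbb R^n$, decreases at least at a Gaussian rate, and vanishes outside a tube of radius less than the reach of $\Gamma$. We fit a closed curve by minimizing the product $E_d^{\,n-1}E_h$ of the sample distance functional and the harmonic energy, subject only to two coarse conditions that rule out collapse and interpolation. With high probability, every minimizer is within Hausdorff distance $O((\log N/N)^{2/5})$ of $\Gamma$. The noise level is fixed and unknown, no curvature bound is imposed on the fit, and no smoothing parameter is tuned. For a family of polynomial noise profiles, no estimator has a better rate. The sum $E_d+kE_h$ attains the same rate at one critical spring constant $k$. In dimension two or more, by contrast, no smooth embedding is a $C^1$-local minimum of either functional, for any bounded, compactly supported density that is bounded below on a ball.

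## 1. Introduction

Let $\Gamma\subset\mathbb R^n$, $n\ge2$, be an unknown closed curve, and let $Y_1,\dots,Y_N$ be independent points drawn from a density $p$ supported in a tube about $\Gamma$. We ask whether a least squares fit to these points converges to $\Gamma$ itself when the tube stays fixed and $N$ grows.

For a map $F:M\to\mathbb R^n$ of a closed Riemannian manifold, let $d_F$ be the distance to $F(M)$, and set
$$E_d[F]=\frac12\int d_F^2\,p\,dx,\qquad \widehat E_d[F]=\frac1{2N}\sum_{i=1}^Nd_F(Y_i)^2,\qquad E_h[F]=\frac12\int_M|dF|^2. \tag{1.1}$$
The critical curves of $E_d$ are the principal curves of Hastie and Stuetzle [10]. Duchamp and Stuetzle [6] showed that in the plane they are saddle points. Martínez-Morales [16] therefore studied $E=E_d+kE_h$, where $k>0$ is the *spring constant*.

Choosing $k$ is delicate, since a stiff spring shrinks the curve and a weak one lets it oscillate. For a density that depends only on the distance to $\Gamma$, with transverse variance $\sigma^2$, it is shown in [16, Example 4.4] that $\Gamma$ is critical for
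$$k_*=2\pi\sigma^2/L_\Gamma^2, \tag{1.2}$$
where $L_\Gamma$ is its length. At this same value, the leading term of the second variation vanishes in every normal direction [16, Example 4.12]. Thus the bias disappears exactly where the criterion of [16] for a local minimum ceases to apply.

We show that fitting succeeds at this degenerate value, and that the value need not be known.

*Definition 1.1.* A *profile* is a function $\phi:[0,\infty)\to[0,\infty)$ such that

(i) $\phi>0$ on $[0,1)$ and $\phi=0$ on $[1,\infty)$,

(ii) $e^{at}\phi(t)$ is nonincreasing for some $a>0$,

(iii) $\int_{\mathbb R^{n-1}}\phi(|y|^2)\,dy=1$.

Its variance is $\sigma^2=\int_{\mathbb R^{n-1}} y_1^2\,\phi(|y|^2)\,dy$. Fix $\tau>1$ and $\Lambda>2\pi\tau$, and let $\mathcal K$ be the class of simple closed $C^2$ curves of reach at least $\tau$ and length at most $\Lambda$. The *radial density* of $\Gamma\in\mathcal K$ is $p_\Gamma=\phi(d_\Gamma^2)/L_\Gamma$.

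Taking the radius of the tube to be $1$ is only a choice of unit.

*Definition 1.2.* Fix any sequence $\ell_N\to\infty$ with $\ell_N=o(N^{1-1/n})$, for instance $\ell_N=N^{1/3}$. A curve $F\in H^1(S^1,\mathbb R^n)$ is *admissible* if
$$\max_i d_F(Y_i)\le\tfrac12\operatorname{diam}F(S^1)\qquad\text{and}\qquad L_F\le\ell_N. \tag{1.3}$$

Our main result is Theorem 4.1. For samples from a radial density, with high probability, every admissible minimizer of the product
$$\widehat E_d[F]^{\,n-1}E_h[F] \tag{1.4}$$
lies within Hausdorff distance $C(\log N/N)^{2/5}$ of $\Gamma$. The same holds for $\widehat E_d+k_*E_h$. Theorem 4.2 shows that this rate is minimax optimal when $\phi$ is proportional to $(1-t)_+^b$ with $b>1$.

We know of no earlier rate of convergence of a least squares principal curve to the generating curve at a fixed noise level. Kégl et al. [13] and Biau and Fischer [2] bound the excess mean squared distance. Meng and Perez [17] prove convergence to a population minimizer. Delattre and Fischer [5] prove Hausdorff consistency when the noise tends to zero. At fixed noise, other methods have been analyzed for uniform noise, by Genovese et al. [9] and by Aizenbud and Sober [1]. The latter use local polynomials with a bandwidth.

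On the variational side, the closest work is that of Tilli [20]. He showed that a suitable plane arc minimizes the average distance over its own tube, among connected sets of the same length. Kirov and Slepčev [14] found the linear stability threshold that corresponds to (1.2). Minimizing a product of residual and penalty is also a known rule for linear inverse problems [19].

The rest of the paper has four sections. Section 2 collects facts about tubes. Section 3 treats the population problem. It shows that $\Gamma$ is a global minimum in a quantitative sense, and that even local minimality fails for manifolds of higher dimension. Section 4 treats samples. Its main step is a surgery argument, in which the self-overlap of a tube takes the place of the missing second variation. Section 5 lists open questions.

*Notation 1.3.* We write $q=n-1$, $L_0=L_\Gamma$ and $\tau_1=(1+\tau)/2$. The unit ball of $\mathbb R^q$ has volume $\omega$, and $T_r(\Sigma)=\{d_\Sigma<r\}$. The symbols $P$ and $P_N$ denote averages with respect to $p_\Gamma$ and to the sample. Curves called $\gamma$ are rectifiable, have unit speed, and need not be injective. Positive constants $c,C$ depend only on $n,\tau,\Lambda,\phi$ unless stated otherwise. We will use that $E_h[F]\ge L_F^2/4\pi$ on $S^1$, with equality exactly at constant speed.

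## 2. The geometry of tubes

This section sets up coordinates near $\Gamma$ and relates the distance functional to volumes of tubes.

**2.1. Normal coordinates.** Parameterize $\Gamma$ by arc length $s\in\mathbb R/L_0\mathbb Z$. Put $\mathbf T=\Gamma'$ and $\kappa=\Gamma''$, so that $|\kappa|\le1/\tau$. A point with $d_\Gamma(x)<\tau$ is uniquely $x=\Gamma(s)+y$ with $y\perp\mathbf T(s)$ and $|y|=d_\Gamma(x)$. We write $s=s(x)$.

The volume element is $(1-\langle\kappa,y\rangle)\,dy\,ds$. Hence $|T_r(\Gamma)|=\omega r^qL_0$ for $r\le\tau$, the variable $s(Y_1)$ is uniform, and $Pd_\Gamma^2=q\sigma^2$.

Federer's inequality [7, Theorem 4.18] states that
$$|\langle y,\Gamma(s')-\Gamma(s)\rangle|\le\frac{|y|}{2\tau}|\Gamma(s')-\Gamma(s)|^2,\qquad y\perp\mathbf T(s). \tag{2.1}$$
Applied to a longest chord, it gives $\operatorname{diam}\Gamma\ge2\tau$. Arcs and chords of $\Gamma$ are comparable, because a chord of length at most $1$ lies in the region where $|\nabla s|\le2$. So (2.1) gives, with $|s-s'|$ measured on the circle,
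$$|\Gamma(s)+y-\Gamma(s')|^2\ge|y|^2+c|s-s'|^2,\qquad y\perp\mathbf T(s),\ |y|\le\tau_1. \tag{2.2}$$
The *slab* over an interval $I$ is $S(I)=\{x:d_\Gamma(x)\le\tau_1,\ s(x)\in I\}$.

*Definition 2.1.* Let $\eta\le1/8$. A closed curve $\gamma$ is *$\eta$-close* if $d_\Gamma\le\eta$ on $\gamma$ and, for a suitable orientation, $s\circ\gamma$ has degree one.

Such a curve meets every normal disk of $\Gamma$. So its Hausdorff distance $d_H(\gamma,\Gamma)$ is at most $\eta$, and $|d_\gamma-d_\Gamma|\le\eta$. If $d_\Gamma(x)\le\tau_1$ and $z$ is a point of $\gamma$ nearest to $x$, then (2.2) yields
$$|s(z)-s(x)|\le C\sqrt\eta. \tag{2.3}$$
Write $\gamma(t)=\Gamma(s(t))+u(t)$ in normal coordinates, with $s(t)$ lifted to $\mathbb R$. Define the *height* $U(s)=\max\{|u(t)|:s(t)=s\}$ and the *tilt* $\nu(t)=|\gamma'(t)-\mathbf T(s(t))|$. Almost everywhere,
$$\nu^2=2-2s'(1-\langle\kappa,u\rangle),\qquad |s'|\le(1-\eta)^{-1}. \tag{2.4}$$

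**2.2. Radial densities.** Let $\Phi(t)=\int_t^\infty\phi$. This function is convex, so its Bregman divergence
$$B(t,t_0)=\Phi(t)-\Phi(t_0)+\phi(t_0)(t-t_0)=\int_{t_0}^t\big(\phi(t_0)-\phi(\xi)\big)\,d\xi$$
is nonnegative. Integration by parts gives $\int_{\mathbb R^q}\Phi(|y|^2)\,dy=2\sigma^2$.

For a compact set $\Sigma$, put $B_\Sigma=B(d_\Sigma^2,d_\Gamma^2)$ and
$$V(\Sigma)=\int\Phi(d_\Sigma^2)\,dx=\int_0^1|T_r(\Sigma)|\,2r\phi(r^2)\,dr. \tag{2.5}$$
Directly from the definitions,
$$\int B_\Sigma\,dx=V(\Sigma)-V(\Gamma)+L_0P(d_\Sigma^2-d_\Gamma^2). \tag{2.6}$$

LEMMA 2.2. (i) *For $t,t_0\in[0,1]$, one has $B(t,t_0)\ge c\max\{\phi(t_0),\phi(\frac{t+t_0}2)\}(t-t_0)^2$.*

(ii) *If $|d_\Sigma-d_\Gamma|\le\zeta\le1$ on $S(I)$, then $\int_{S(I)}B_\Sigma\le C\zeta^2|I|$.*

*Proof.* If $t>t_0$, use $\phi(t_0)-\phi(\xi)\ge(1-e^{-a(\xi-t_0)})\phi(t_0)$. If $t<t_0$, use $\phi(\xi)-\phi(t_0)\ge(1-e^{-a(t_0-\xi)})\phi(\xi)$ for $t\le\xi\le(t+t_0)/2$. This proves (i).

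Where $d_\Gamma=r$ we have $B_\Sigma\le C\zeta[\phi((r-\zeta)_+^2)-\phi((r+\zeta)^2)]$. The bracket has integral at most $2\zeta\phi(0)$ over $r>0$. This proves (ii). □

**2.3. Volumes of tubes.** Fix $w>0$. For a curve $\gamma$, define
$$W_-(t)=\{v:\langle v,\gamma'(t)\rangle>0,\ \ |\gamma(t)+v-\gamma(t-h)|<|v|\text{ for some }h\in(0,w]\},$$
$$Z_-(t)=2\int_{W_-(t)}\phi(|v|^2)\langle v,\gamma'(t)\rangle\,dv. \tag{2.7}$$
Thus $Z_-$ is the weighted rate at which a ball moving along $\gamma$ reenters space that it has recently left. Define $Z_+$ in the same way for the reversed curve, and put $Z=Z_-+Z_+$.

The next lemma is the inequality of Hotelling [11] and Naiman [18], with a remainder. We use the upcrossing argument of Johnstone and Siegmund [12]. Let $V_0$ be the value of $V$ on a single point.

LEMMA 2.3. (i) *If $\gamma$ is closed and $r\le\frac12\operatorname{diam}\gamma$, then $|T_r(\gamma)|\le\omega r^qL_\gamma$.*

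(ii) *For an arc $\alpha=\gamma|_{[t_1,t_2]}$ of length at least $2w$,*
$$V(\alpha)\le V_0+2\sigma^2L_\alpha-\frac12\int_{t_1+w}^{t_2-w}Z\,dt. \tag{2.8}$$

(iii) *If, for each $x\in T_1(\alpha)$, the distance to $x$ first decreases and then increases along $\alpha$, then $V(\alpha)=V_0+2\sigma^2L_\alpha$.*

*Proof.* Let $\Psi\ge0$ be Lipschitz, nonincreasing and of compact support, and put $\psi_x(t)=\Psi(|x-\gamma(t)|^2)$. For almost every $t$, integrating first in the direction $\gamma'(t)$ gives
$$\int(\psi_x'(t))_+\,dx=2\int|\Psi'(|v|^2)|\,\langle v,\gamma'(t)\rangle_+\,dv=\int_{\mathbb R^q}\Psi(|y|^2)\,dy. \tag{2.9}$$
For (i), take $\Psi=0$ on $[r^2,\infty)$. Each $\psi_x$ then vanishes somewhere, so $\max\psi_x\le\int(\psi_x')_+\,dt$. Integrate in $x$ and let $\Psi$ increase to the indicator of $[0,r^2)$.

For (ii) and (iii), take $\Psi=\Phi$. Differentiating the running maximum gives
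$$\max_{[t_1,t_2]}\psi_x=\psi_x(t_1)+\int_{t_1}^{t_2}(\psi_x')_+\,\mathbf 1\Big\{\psi_x(t)=\max_{[t_1,t]}\psi_x\Big\}\,dt.$$
In case (iii) the indicator can be omitted, and (2.9) gives the result.

In general, the indicator vanishes when $t\ge t_1+w$, $|x-\gamma(t)|<1$ and $x-\gamma(t)\in W_-(t)$. Hence $V(\alpha)\le V_0+2\sigma^2L_\alpha-\int_{t_1+w}^{t_2}Z_-$. Averaging with the same bound for the reversed arc gives (2.8). □

The following fact goes back to Kneser [15].

LEMMA 2.4. *Let $\pi$ be the nearest point map of a compact set $\Sigma$, defined almost everywhere. For $0<\theta\le1$, put $\Pi x=\pi x+\theta(x-\pi x)$. Then $d_\Sigma\circ\Pi=\theta d_\Sigma$, and $|\Pi^{-1}Q|\le\theta^{-n}|Q|$ for Borel sets $Q$. In particular, $|T_r(\Sigma)|\le\theta^{-n}|T_{\theta r}(\Sigma)|$.*

*Proof.* The first identity holds along any minimizing segment. Since $\langle\pi x-\pi x',x-x'\rangle\ge0$, we have $|\Pi x-\Pi x'|\ge\theta|x-x'|$. The volume bounds follow. □

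## 3. Extremal properties of the population functionals

Here the density is known exactly. We consider curves first, and then manifolds of higher dimension.

**3.1. Curves.** For a nonconstant closed curve $\gamma$, put $\beta=(L_\gamma/L_0)^{1/q}$ and $r_\gamma=\frac12\operatorname{diam}\gamma$. Define
$$f_\gamma=\begin{cases}\min\{\beta^2d_\gamma^2,1\}&\text{where }d_\gamma\le r_\gamma,\\ 1&\text{elsewhere,}\end{cases}\qquad R(\gamma)=P(f_\gamma-f_\Gamma). \tag{3.1}$$
Note that $f_\Gamma=\min\{d_\Gamma^2,1\}$.

THEOREM 3.1. *Let $\Gamma\in\mathcal K$ and $p=p_\Gamma$. Every nonconstant closed curve satisfies $P(f_\gamma-f_\Gamma)^2\le CR(\gamma)$. Moreover, there is $\delta_0>0$ such that, if $\operatorname{diam}\gamma\ge2$ and $R(\gamma)\le\delta^2\le\delta_0^2$, then*

(i) $|L_\gamma-L_0|\le C\delta$,

(ii) *$\gamma$ is $C\delta^{2/(n+4)}$-close,*

(iii) $\int U^2\,ds\le C\delta^2$ *and* $\int_0^{L_\gamma}|\gamma'(t)-\mathbf T(s(0)+t)|^2\,dt\le C\delta$.

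We give a consequence before the proof.

COROLLARY 3.2. *Let $p=p_\Gamma$. Among closed curves with $d_F\le\frac12\operatorname{diam}F(S^1)$ on the support of $p$, the global minima of $E_d^{\,q}E_h$ are exactly the constant speed parameterizations of $\Gamma$. The same holds for $E_d+k_*E_h$.*

*Proof.* The support has diameter greater than $4$, so such a curve has diameter at least $2$. It satisfies $\beta^2Pd_F^2\ge Pd_\Gamma^2+R(F)$, and the first statement follows from Theorem 3.1. For the second, use
$$E_d+kE_h\ge n\big((E_d/q)^q\,kE_h\big)^{1/n}. \tag{3.2}$$
For $k=k_*$ this is an equality at $\Gamma$, because there $E_d/q=k_*E_h=\sigma^2/2$. □

*Proof of Theorem 3.1.* By Lemma 2.3(i) and the choice of $\beta$,
$$|\{f_\gamma<t\}|\le\omega t^{q/2}L_0=|\{f_\Gamma<t\}|,\qquad 0<t\le1.$$
Hence $\int\Phi(f_\gamma)\le\int\Phi(f_\Gamma)$, which says that
$$\int B(f_\gamma,f_\Gamma)\,dx\le L_0R(\gamma).$$
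Lemma 2.2(i) now gives the first assertion. With $\rho=\sqrt{f_\gamma}$ and $\rho_0=\sqrt{f_\Gamma}$, it also gives
$$\int_{\{\min(\rho,\rho_0)\le3/4\}}(\rho^2-\rho_0^2)^2\,dx\le C\delta^2. \tag{3.3}$$

*Step 1: length.* Let $e=|\rho-\rho_0|$, and let $Q$ be the set where $\rho$ or $\rho_0$ lies in $[1/8,3/4]$. Then $\int_Qe^2\le C\delta^2$. For small $\delta_0$, the set
$$Q_1=\{1/2<d_\Gamma<5/8,\ e\le1/8\}$$
therefore has volume at least $c$.

Let $\Pi$ and $\Pi_0$ be the maps of Lemma 2.4 for $\gamma$ and $\Gamma$, with $\theta=1/2$. On $Q_1$ we have $\rho\circ\Pi=\rho/2$ and $\rho_0\circ\Pi_0=\rho_0/2$, so both maps send $Q_1$ into $Q$. By that lemma, some $x\in Q_1$ has $e(x)+e(\Pi x)+e(\Pi_0x)\le C\delta$. Since $\rho=\beta d_\gamma$ wherever $\rho<1$,
$$\tfrac12\rho(x)-C\delta\le\rho_0(x)-\rho_0(\Pi x)\le|x-\Pi x|=\rho(x)/(2\beta),$$
$$\tfrac12\rho_0(x)-C\delta\le\rho(x)-\rho(\Pi_0x)\le\beta|x-\Pi_0x|=\beta\rho_0(x)/2.$$
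Thus $|\beta-1|\le C\delta$, which is (i).

*Step 2: closeness.* Let $\eta\le1/8$. If $z\in\gamma$ has $d_\Gamma(z)\ge\eta$, then $\rho\le\eta/4$ and $\rho_0\ge7\eta/8$ on the ball of radius $\eta/8$ about $z$. If $z\in\Gamma$ has $d_\gamma(z)\ge\eta$, then $\rho_0\le\eta/8$ and $\rho\ge7\eta/16$ on that ball. In either case (3.3) gives $\eta^{n+4}\le C\delta^2$. So $d_H(\gamma,\Gamma)\le\eta:=C\delta^{2/(n+4)}$.

The total variation of $s\circ\gamma$ is at most $L_\gamma/(1-\eta)<3L_0/2$, so its degree is $0$ or $\pm1$. Its range omits no arc longer than $4\eta$. Degree zero would therefore force a variation of at least $2L_0-8\eta$, which is impossible. This proves (ii).

*Step 3: height and tilt.* Fix $s$ and choose $\Gamma(s)+u\in\gamma$ on the normal disk with $|u|=U(s)$. The normal vectors $y$ with $|y|<1/2$ and $\langle y,u\rangle\ge|u|/8$ form a set of measure at least $c$. At $\Gamma(s)+y$,
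$$f_\gamma\le\beta^2|y-u|^2\le f_\Gamma-U(s)/8+C\delta.$$
Integration and (3.3) give $\int U^2\le C\delta^2$.

By (2.4), $(s')_-\le\nu^2$. Since the degree is one,
$$\int|s'||u|\,dt\le\int s'\,U(s(t))\,dt+2\eta\int(s')_-\,dt\le C\delta+2\eta\int\nu^2\,dt.$$
Integrating (2.4) gives $\int\nu^2\le2(L_\gamma-L_0)+2\int|s'||u|$. Together these imply $\int\nu^2+\int|s'||u|\le C\delta$.

Finally, $|s'-1|\le\nu^2/2+|s'||u|$, so $|s(t)-s(0)-t|\le C\delta$ on $[0,L_\gamma]$. This proves (iii). □

**3.2. Manifolds of higher dimension.** The situation changes in dimension two, where points have zero capacity.

THEOREM 3.3. *Let $M$ be a closed Riemannian manifold of dimension $m$, with $2\le m<n$. Let $p$ be a bounded density of compact support that is bounded below by a positive constant on some ball. Then, for any $k>0$ and $r<\infty$, no smooth embedding $F$ is a local minimum of $E_d+kE_h$ or of $E_d^{\,q}E_h$ among smooth embeddings with the $W^{2,r}$ topology. In particular, none is a $C^1$-local minimum.*

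*Proof.* Constants here depend on $F$, $p$ and $r$. We may assume $r>m$. Choose a point $x_0$ of the ball outside $F(M)$ and its cut locus. Near $x_0$, the nearest point map $\pi$ is a smooth submersion onto $F(M)$. Put $z_0=\pi x_0$ and $\mathbf e=(x_0-z_0)/|x_0-z_0|$, and take a chart $\xi$ centered at $F^{-1}(z_0)$.

Choose $1/2<a_1<a_2$ with $1-2a_2+a_2m/r>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $a_1$ and to $1$ above $a_2$. Set
$$F_\varepsilon=F+\varepsilon\chi_\varepsilon\mathbf e,\qquad\chi_\varepsilon(\xi)=\chi(\log|\xi|/\log\varepsilon).$$
For $j=1,2$, the derivative $\nabla^j\chi_\varepsilon$ is supported in $\varepsilon^{a_2}\le|\xi|\le\varepsilon^{a_1}$ and bounded by $C|\xi|^{-j}/|\log\varepsilon|$. Hence $F_\varepsilon\to F$ in $W^{2,r}\subset C^1$. Integrating the linear term by parts,
$$|E_h[F_\varepsilon]-E_h[F]|\le C\varepsilon^{1+a_1m}+C\varepsilon^{2+a_1(m-2)}/|\log\varepsilon|=o(\varepsilon^{1+m/2}).$$

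The distance to the manifold increases by at most $\varepsilon$, and only on normal spaces over the modified patch. This raises $E_d$ by at most $C\varepsilon^{1+a_1m}$.

On the other hand, the points $x$ near $x_0$ with $|\pi x-z_0|\le c_1\sqrt\varepsilon$ have volume of order $\varepsilon^{m/2}$. For small $c_1$ they satisfy
$$|x-z_0-\varepsilon\mathbf e|^2\le d_F(x)^2+Cc_1^2\varepsilon-2\varepsilon\langle x-z_0,\mathbf e\rangle+\varepsilon^2\le d_F(x)^2-c\varepsilon.$$
So $E_d[F_\varepsilon]\le E_d[F]-c\varepsilon^{1+m/2}$, and both functionals decrease. □

The curvature of $F_\varepsilon$ is unbounded as $\varepsilon\to0$. Thus Theorem 3.3 does not conflict with the second variation results of [16].

## 4. Extremal properties of the empirical functionals

We now turn to samples. Put $\delta_N=N^{-2/5}$ and $\varepsilon_N=(\log N/N)^{2/5}$.

THEOREM 4.1. *Let $\phi$ be a profile, and let $\ell_N$ be as in Definition 1.2. There are $C$ and $N_0$, with $N_0$ also depending on the sequence $\ell_N$, such that the following holds. Let $N\ge N_0$ and $\Gamma\in\mathcal K$, and let $Y_1,\dots,Y_N$ be independent with density $p_\Gamma$. With probability at least $1-N^{-2}$, the product $\widehat E_d^{\,n-1}E_h$ attains its minimum over admissible curves, and every minimizer $F$ satisfies*
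$$d_H(F(S^1),\Gamma)\le C\Big(\frac{\log N}N\Big)^{2/5},\qquad|L_F-L_\Gamma|\le CN^{-2/5}. \tag{4.1}$$
*On the same event, these conclusions hold for $\widehat E_d+kE_h$ whenever $|k-k_*|\le N^{-2/5}$.*

THEOREM 4.2. *Let $\phi$ be proportional to $(1-t)_+^b$ with $b>1$. There is $c>0$ such that, for large $N$, every estimator $\widehat\Gamma$ satisfies*
$$\sup_{\Gamma\in\mathcal K}\operatorname{Prob}_\Gamma\{d_H(\widehat\Gamma,\Gamma)\ge c\,\varepsilon_N\}\ge\tfrac12. \tag{4.2}$$

Two examples precede the proofs.

*Example 4.3* (curves in the plane and in space). For $n=2$ the rule is to minimize length times root mean squared distance. For $n=3$ it is to minimize length times mean squared distance. In both cases one minimizes the volume that Hotelling's formula assigns to the tube whose radius is the root mean squared residual. The same rule serves for truncated Gaussian noise, for $(1-t)_+^b$ with any $b>0$, and for every other profile.

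*Example 4.4* (the two degenerate fits). The product vanishes on constant maps, which the first condition in (1.3) excludes. It also vanishes on any closed polygon through the sample, and there is always one of length $O(N^{1-1/n})$ [8]. So the exponent in Definition 1.2 cannot be increased.

The two probabilistic estimates that we need, Lemmas 4.5 and 4.6, are proved at the end of this section. We work on the event where their conclusions hold and where, in addition,
$$|P_Nd_\Gamma^2-q\sigma^2|\le\delta_N,\qquad P_N(S(I))\le C|I|\ \text{ whenever }|I|\ge N^{-1/5}. \tag{4.3}$$
By these lemmas and the inequalities of Hoeffding and Dvoretzky–Kiefer–Wolfowitz, this event has probability at least $1-N^{-2}$ for large $N$. The rest of the proof of Theorem 4.1 is deterministic.

**4.1. Length of a minimizer.** Write $D(\gamma)=P_Nd_\gamma^2$. After reparameterization at constant speed, the two problems are to minimize
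$$D(\gamma)L_\gamma^{2/q}\qquad\text{and}\qquad D(\gamma)+kL_\gamma^2/2\pi.$$
The curve $\Gamma$ is admissible for large $N$. Minimizers exist by the Arzelà–Ascoli theorem and the lower semicontinuity of length. Let $\gamma$ be one, with length $L$.

For the product, $\beta^2D(\gamma)\le D(\Gamma)$. For the sum, apply (3.2) to $\widehat E_d$. At $\Gamma$ the numbers $\widehat E_d/q$ and $kE_h$ both equal $\sigma^2/2+O(\delta_N)$, so (3.2) is an equality there up to a factor $1+O(\delta_N^2)$. In both cases, admissibility gives
$$P_Nf_\gamma\le\beta^2D(\gamma)\le D(\Gamma)+C\delta_N^2=P_Nf_\Gamma+C\delta_N^2.$$
Lemma 4.5 then yields $R(\gamma)\le C\delta_N^2$ and $\beta^2D(\gamma)=D(\Gamma)+O(\delta_N^2)$. By Theorem 3.1, the length estimate in (4.1) holds, and $\gamma$ is $\eta$-close with
$$\eta:=\max|u|\le C\delta_N^{2/(n+4)}. \tag{4.4}$$

Every admissible competitor $\tilde\gamma$, of length $\tilde L$, satisfies
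$$D(\gamma)-D(\tilde\gamma)\le\lambda(\tilde L-L),\qquad\text{where }\Big|\lambda-\frac{2\sigma^2}{L_0}\Big|\le C(\delta_N+|\tilde L-L|). \tag{4.5}$$
For the sum, take $\lambda=k(L+\tilde L)/2\pi$. For the product, take $\lambda=2D(\gamma)/(qL)$ and use the convexity of $x^{-2/q}$. In this sense the product selects the critical spring constant by itself.

**4.2. Hausdorff distance of a minimizer.** It remains to prove $\eta\le C\varepsilon_N$. We will choose large constants $H$, $K$ and $A$, in this order, with $K$ an integer. Suppose that $\eta\ge A\varepsilon_N$, and set
$$w=H\sqrt\eta.$$
This is the value of $w$ used in (2.7).

In what follows, $C$ is independent of $H,K,A$. A constant $C_H$ may depend on $H$, and $C_K$ on $H$ and $K$. The symbol $o(1)$ refers to $N\to\infty$ with these constants fixed. It is uniform, by (4.4). All the competitors below are $C\eta$-close and have length $L_0+o(1)$. They are admissible for large $N$ because $\operatorname{diam}\Gamma\ge2\tau>2$.

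*Step 1: height controls tilt.* Let $J=[t_1,t_1+w]$, let $\zeta=\max_{s(J)}U$, and let $\Delta=s(t_1+w)-s(t_1)$. We claim that
$$\int_J\nu^2\,dt\le C\zeta w. \tag{4.6}$$
Form $\tilde\gamma$ by replacing $\gamma|_J$ with the arc
$$\xi\mapsto\Gamma(s(t_1)+\xi\Delta)+(1-\xi)u(t_1)+\xi u(t_1+w),\qquad0\le\xi\le1.$$
Its squared speed is at most $\Delta^2+4\zeta\Delta^2+4\zeta^2\le\Delta^2+C\zeta w^2$.

The new curve has degree one. It therefore meets the normal disk through each removed point, and it does so at height at most $\zeta$. Hence $d_{\tilde\gamma}\le d_\gamma+2\zeta$ everywhere. By (2.3), $d_{\tilde\gamma}\le d_\gamma$ at all sample points outside a slab of length $Cw$. So (4.3) gives $D(\tilde\gamma)-D(\gamma)\le C\zeta w$, and (4.5) gives $L-\tilde L\le C\zeta w$. It follows that $|\Delta|\ge w(1-C\zeta)$.

As a function of $t_1$, $\Delta$ is continuous, never vanishes, and has positive mean. Thus $\Delta\ge w(1-C\zeta)$. Integrating (2.4) over $J$ proves (4.6).

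Since $|s'-1|\le\nu^2/2+2\eta$, we also obtain
$$|s(t')-s(t)-(t'-t)|\le C\eta(|t'-t|+w)\quad\text{for all }t,t'. \tag{4.7}$$
In particular, the number $\zeta$ in (4.6) is at most the maximum of $|u|$ over parameters within $w$ of $J$.

*Step 2: reduction to a local inequality.* Define
$$\zeta(t)=\max_{|t'-t|\le5w}|u(t')|,\qquad\mathcal Z(t)=\int_{t-w}^{t+w}Z,\qquad G(t)=\mathcal Z(t)+\zeta(t)^{5/2}.$$
Then $G_*=\sup G$ is finite and at least $\eta^{5/2}$. Choose $a_0$ with $G(a_0)\ge G_*/2$. Put $a_l=a_0+20lw$, and write $\zeta_l,\mathcal Z_l,G_l$ for the values at $a_l$. We will show that, for $-K-1\le i<0<j\le K+1$,
$$\sum_{i<l<j}G_l\le C_HG_*^{1/5}\big(G_i^{4/5}+G_j^{4/5}\big)+C_KA^{-1}G_*. \tag{4.8}$$

This gives a contradiction, by a version of the hole-filling device of elliptic regularity. Take $A\ge8C_K$. The extreme choice of $i,j$ gives $\sum_{|l|\le K}G_l\le(2C_H+1)G_*$. So there are $i\in[-K,-1]$ and $j\in[1,K]$ with $G_i,G_j\le(2C_H+1)G_*/K$. For this pair, (4.8) gives
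$$\frac{G_*}2\le G_0\le2C_H\Big(\frac{2C_H+1}K\Big)^{4/5}G_*+\frac{G_*}8,$$
which is false for large $K$.

To prove (4.8), we replace the part of $\gamma$ between $a_i$ and $a_j$ by a piece of $\Gamma$. The junctions need care. A corner of the natural size $\sqrt\eta$ would cause an overlap of order $\eta^{3/2}$, while we can afford only $\eta^{5/2}$.

*Step 3: the cut points.* Put $\theta=\sqrt{\zeta_i}$. By Step 1, $\int_{a_i-2w}^{a_i+w}\nu\le C\theta w$. By Markov's inequality and the Hardy–Littlewood maximal inequality, there is $t_-\in[a_i-w,a_i+w]$ at which $\gamma$ has a unit tangent $\mathbf e$ and
$$Z_-(t_-)\le C\mathcal Z_i/w,\qquad\nu(t_-)\le C\theta,\qquad\int_{t_--h}^{t_-}\nu\le C\theta h\quad(0<h\le w). \tag{4.9}$$
For $h>w$, Step 1 bounds the last integral by $C\sqrt\eta\,h\le Ch^2/H$.

Put $z_-=\gamma(t_-)$ and $s_-=s(t_-)$, and write $z_--\gamma(t_--h)=h\mathbf e+\varrho(h)$. We have
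$$|\gamma'(t)-\mathbf e|\le\nu(t)+\nu(t_-)+\frac{|t-t_-|}{\tau(1-\eta)}.$$
Since $\tau_1<\tau$, for large $H$ and $N$ this gives
$$|\varrho(h)|\le\frac{h^2}{2\tau_1}+C\theta h\,\mathbf 1_{\{h\le w\}}. \tag{4.10}$$

Suppose now that $0<h\le o(1)$ and $|x-\gamma(t_--h)|<|x-z_-|\le1+o(1)$. Expanding the squares,
$$2h\langle x-z_-,\mathbf e\rangle<2|x-z_-|\,|\varrho(h)|-|h\mathbf e+\varrho(h)|^2.$$
Here $|\varrho(h)|=o(h)$ and $\tau_1>1$, so the terms in $h^2$ have a negative sum. Hence, for a constant $C_1$ independent of $H,K,A$,
$$\langle x-z_-,\mathbf e\rangle<C_1\theta\,\mathbf 1_{\{h\le w\}},\qquad\langle z_--\gamma(t_--h),\mathbf e\rangle>0. \tag{4.11}$$

Choose $t_+\in[a_j-w,a_j+w]$, with $z_+$ and $s_+$, in the same way for the reversed curve.

*Step 4: the competitor.* Define a $C^{1,1}$ arc $\tilde\alpha=\Gamma+g$ on $[s_-,s_+]$ as follows. On the initial interval of length $C_1\theta$, let it be the straight segment $z_-+(s-s_-)\mathbf e$. There $|g|\le C\theta^2$ and $|g'|\le C\theta$.

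On the next interval, of length $C_2\theta$, let $g$ be the cubic that takes $g$ and $g'$ continuously to zero. There $|g''|\le C/C_2$. Fix $C_2$ so large that $|\tilde\alpha''|\le1/\tau_1$. We still have $|g|\le C\theta^2$ and $|g'|\le C\theta$. If $\theta=0$, both intervals are empty.

Do the same at $s_+$, and put $g=0$ in between. Let $\alpha=\gamma|_{[t_-,t_+]}$, let $O$ be the complementary arc of $\gamma$, and let $\tilde\gamma$ be the closed curve made of $O$ and $\tilde\alpha$. It is $C\eta$-close. We fix $H$ so large that, in addition, $(C_1+C_2)\sqrt\eta\le w$ and the bound in (2.3) is at most $w/2$ for both curves.

The arc $\tilde\alpha$ has length $o(1)$. So for $x\in T_1(\tilde\alpha)$,
$$\frac12\frac{d^2}{ds^2}|x-\tilde\alpha|^2\ge1-o(1)-\frac{1+o(1)}{\tau_1}>0. \tag{4.12}$$
By Lemma 2.3(iii), $V(\tilde\alpha)=V_0+2\sigma^2L_{\tilde\alpha}$.

*Step 5: comparison of tubes.* We claim that
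$$V(\gamma)-V(\tilde\gamma)\le2\sigma^2(L-\tilde L)-\frac12\sum_{i<l<j}\mathcal Z_l+C(\mathcal Z_i+\mathcal Z_j). \tag{4.13}$$
For $0<r\le1$, let
$$X_r=\big(T_r(O)\cap T_r(\tilde\alpha)\big)\setminus T_r(\{z_-,z_+\}).$$
The tubes about $O$, $\alpha$ and $\tilde\alpha$ all contain $T_r(\{z_-,z_+\})$. Inclusion and exclusion give
$$|T_r(\gamma)|-|T_r(\tilde\gamma)|\le|T_r(\alpha)|-|T_r(\tilde\alpha)|+|X_r|.$$
By (2.5) and (2.8), it suffices to show that $\int_0^1|X_r|\,2r\phi(r^2)\,dr\le C(\mathcal Z_i+\mathcal Z_j)$.

Let $x\in X_r$, and choose $z'\in O$ with $|x-z'|<r$. The point $\tilde z$ of $\tilde\alpha$ nearest to $x$ is not an endpoint. So $x-\tilde z$ is orthogonal to a vector $\mathbf T(s_-)+o(1)$, and it has length $r-o(1)$. Thus $x$ is within $o(1)$ of a point $\Gamma(s_-)+y$ with $y\perp\mathbf T(s_-)$ and $|y|=r+o(1)$. By (2.2), $s(z')=s_-+o(1)$. By (4.7), $z'$ is then either $\gamma(t_--h)$ or $\gamma(t_++h)$, with $0<h\le o(1)$.

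Consider the first case, and put $\xi=\langle x-z_-,\mathbf e\rangle$. By (4.12), $\xi>0$. So (4.11) forces $h\le w$ and $\xi<C_1\theta$. By (4.12) again, $\tilde z=z_-+\xi\mathbf e$, which lies on the straight segment. Since $|x-\tilde z|<r\le|x-z_-|$, we can write
$$x=z_-+\xi'\mathbf e+v,\qquad0\le\xi'<\xi,\quad|v|=r,\quad\langle v,\mathbf e\rangle>0.$$
The second inequality in (4.11) gives $|z_-+v-z'|\le|x-z'|<r$. That is, $v\in W_-(t_-)$.

This part of $X_r$ is therefore swept out by translating $W_-(t_-)\cap\{|v|=r\}$ through a distance $C_1\theta$ in the direction $\mathbf e$. Its volume is at most
$$C_1\theta\int_{W_-(t_-)\cap\{|v|=r\}}\frac{\langle v,\mathbf e\rangle}r\,d\mathcal H^{n-1}(v).$$
Integration against $2r\phi(r^2)\,dr$ gives exactly $C_1\theta Z_-(t_-)$, which is at most $C\mathcal Z_i$ by (4.9). The second case contributes at most $C\mathcal Z_j$. This proves (4.13).

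*Step 6: use of minimality.* Let $S=S([s_--w,s_++w])$. By (2.3) and (4.7), $d_\gamma=d_{\tilde\gamma}$ on $\{d_\Gamma\le\tau_1\}\setminus S$. On $S$, these functions are the distances to $\alpha_1=\gamma|_{[t_--2w,t_++2w]}$ and to the corresponding arc $\alpha_2$ of $\tilde\gamma$. They differ by at most $C\eta$.

Both arcs have length at most $C_Kw$. By Steps 1 and 4, at unit speed they satisfy
$$\int|\alpha_1'-\mathbf T(s_-)|^2+\int|\alpha_2'-\mathbf T(s_-)|^2\le C_Kw^3.$$
For any arc, half of such an integral is its length minus the component of its chord along $\mathbf T(s_-)$. The two chords agree, so $|L-\tilde L|\le C_Kw^3$.

Apply (4.5), and then Lemma 4.6 with $C_Kw$ in place of $w$. We get
$$L_0P(d_\gamma^2-d_{\tilde\gamma}^2)+2\sigma^2(L-\tilde L)\le C_K\big(\delta_Nw^3+w^6+w^{5/2}\varepsilon_N^{5/4}\big)\le C_KA^{-1}\eta^{5/2}.$$
Together with (2.6) and (4.13), this yields
$$\int_SB_\gamma+\frac12\sum_{i<l<j}\mathcal Z_l\le\int_SB_{\tilde\gamma}+C(\mathcal Z_i+\mathcal Z_j)+C_KA^{-1}\eta^{5/2}. \tag{4.14}$$
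Here we used that $B_\gamma=B_{\tilde\gamma}$ outside $S$, since both vanish where $d_\Gamma>\tau_1$.

*Step 7: the remaining integrals.* By (2.3), $d_{\tilde\gamma}=d_\Gamma$ on the slab over $[s_-+2w,s_+-2w]$. On the two end slabs of $S$, (2.3) and (4.7) bound $|d_{\tilde\gamma}-d_\Gamma|$ by $C\zeta_i$ and $C\zeta_j$, respectively. By Lemma 2.2(ii),
$$\int_SB_{\tilde\gamma}\le Cw(\zeta_i^2+\zeta_j^2). \tag{4.15}$$

For $i<l<j$, choose a point $z=\Gamma(s_0)+u$ of $\gamma$ that realizes $\zeta_l$. Consider $x=\Gamma(s)+y$ with
$$|s-s_0|\le\sqrt{\zeta_l}/10,\qquad y\perp\mathbf T(s),\qquad|y|<1/2,\qquad\langle y,u\rangle\ge\zeta_l/8.$$
These points fill a volume of at least $c\sqrt{\zeta_l}$. By (2.1), they satisfy
$$d_\gamma(x)^2\le|x-z|^2\le|y|^2+\tfrac52|s-s_0|^2-\tfrac14\zeta_l+2\zeta_l^2\le d_\Gamma(x)^2-\tfrac18\zeta_l.$$
By (4.7), the sets for different $l$ are disjoint and contained in $S$. Lemma 2.2(i) gives
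$$\int_SB_\gamma\ge c\sum_{i<l<j}\zeta_l^{5/2}. \tag{4.16}$$

Finally, $\mathcal Z_i\le G_*^{1/5}G_i^{4/5}$ and $w\zeta_i^2\le HG_*^{1/5}G_i^{4/5}$, and likewise for $j$. Substituting (4.15) and (4.16) into (4.14) gives (4.8). Theorem 4.1 follows. □

**4.3. Optimality of the rate.**

*Proof of Theorem 4.2.* Let $\Gamma_0$ be a circle whose radius lies strictly between $\tau$ and $\Lambda/2\pi$. Put $\varepsilon=c_0\varepsilon_N$. Choose $J\ge N^{1/6}$ disjoint arcs of length $2\sqrt\varepsilon$, with centers $s_j$.

Let $\Gamma_j$ be obtained by adding $c_1\varepsilon\chi((s-s_j)/\sqrt\varepsilon)$ to the radius. Here $\chi$ is a smooth function supported in $(-1,1)$, with $0\le\chi\le\chi(0)=1$. For small fixed $c_1$ these curves belong to $\mathcal K$, because reach is stable under $C^2$-small deformations [7, Theorem 4.19]. Their mutual Hausdorff distances are at least $c\varepsilon$, and $|L_{\Gamma_j}-L_{\Gamma_0}|\le C\varepsilon^{3/2}$.

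Let $P_j$ have density $p_{\Gamma_j}$. We have $|d_{\Gamma_j}-d_{\Gamma_0}|\le\varepsilon$. By (2.3), the two distances agree on the supports outside a slab $S_j$ of length $C\sqrt\varepsilon$. The set $\Sigma_j=S_j\cap\{d_{\Gamma_0}>1-2\varepsilon\}$ satisfies
$$P_j(\Sigma_j)+P_0(\Sigma_j)\le C\varepsilon^{b+3/2}=o(1/N).$$
Let $Q_j$ be $P_j$ conditioned on the complement of $\Sigma_j$. Then $Q_j^N$ and $P_j^N$ are at total variation distance $o(1)$.

At a point of $S_j\setminus\Sigma_j$ with $d_{\Gamma_0}=r$, the two values of $\phi$ differ by at most $C\varepsilon(1-r)^{b-1}$. Therefore
$$\chi^2(Q_j,P_0)\le C\varepsilon^{5/2}\int_0^1(1-r)^{b-2}\,dr+C\varepsilon^3+C\varepsilon^{b+3/2}\le C\varepsilon^{5/2}.$$
The Kullback divergence of $Q_j^N$ from $P_0^N$ is thus at most $Cc_0^{5/2}\log N$, which is less than $\frac1{10}\log J$ for small $c_0$.

By Fano's inequality, any rule for identifying $j$ from a sample of $Q_j$ errs with average probability at least $9/10-\log2/\log J$. Apply this to the rule that selects the curve $\Gamma_j$ nearest to $\widehat\Gamma$. This proves (4.2). □

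**4.4. Two technical lemmas.** We use two standard results.

First, by Birman and Solomjak [3], the maps $\alpha:[0,1]\to\mathbb R^n$ with $\alpha(0)=0$ and $\|\alpha'\|_{L^2}\le r$ can be covered by $\exp(Cr/\varepsilon)$ balls of radius $\varepsilon$ in the supremum norm.

Second, let $\mathcal F$ be a separable class of functions with $|g|\le b$ and $Pg^2\le v^2$. Let $\mathcal N(\varepsilon)$ be its bracketing number in $L^2(P)$, and put $\mathcal J=\int_0^v(1+\log\mathcal N(\varepsilon))^{1/2}\,d\varepsilon$. The maximal inequality [21, Lemma 3.4.2] and Talagrand's inequality in the form of [4] show that, with probability at least $1-e^{-x}$,
$$\sup_{g\in\mathcal F}|(P_N-P)g|\le C\Big(\frac{\mathcal J}{\sqrt N}+\frac{b\mathcal J^2}{v^2N}+v\sqrt{\frac xN}+\frac{bx}N\Big). \tag{4.17}$$

LEMMA 4.5. *For large $N$, with probability at least $1-N^{-3}$, every admissible curve has diameter at least $2$ and satisfies*
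$$P_N(f_\gamma-f_\Gamma)\ge\tfrac12R(\gamma)-C\delta_N^2. \tag{4.18}$$

*Proof.* The support of $p_\Gamma$ contains two balls of mass at least $c$ that are more than $4$ apart. So the sample has diameter at least $4$, except with probability $2e^{-cN}$. Every admissible curve then belongs to the nonrandom class $\mathcal C$ of closed curves in $\{d_\Gamma\le\ell_N\}$ with diameter at least $2$ and length at most $\ell_N$.

*Step 1: curves with $R\ge\delta_0^2$.* Fix a small $\varepsilon>0$ and put $\bar\beta=(\ell_N/L_0)^{1/q}$. Parameterize curves at constant speed on $[0,1]$. Partition $\mathcal C$ into cells in which any two curves are uniformly within $\varepsilon/\bar\beta$ and have values of $\beta$ within a factor $1+\varepsilon$. By [3], the number of cells can be taken to be $\exp(C_\varepsilon\ell_N\bar\beta)=\exp(o(N))$.

Let $\gamma_1$ be a fixed curve in the cell of $\gamma$. Then $|f_\gamma-f_{\gamma_1}|\le C\varepsilon$ outside the set $\Sigma=\{|d_{\gamma_1}-r_{\gamma_1}|\le2\varepsilon\}$. If $L_{\gamma_1}\ge L_0$, both functions are within $C\varepsilon$ of $1$ on $\Sigma$, because $r_{\gamma_1}\ge1$. If $L_{\gamma_1}<L_0$, then $1\le r_{\gamma_1}\le\Lambda$, and Lemma 2.4 gives $P(\Sigma)\le C\varepsilon$.

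Each cell thus lies in a bracket of $L^1(P)$ size $C\varepsilon$. For small fixed $\varepsilon$, Hoeffding's inequality gives $\sup_{\mathcal C}|(P_N-P)f_\gamma|\le\delta_0^2/4$, except with probability $e^{-cN}$. This proves (4.18) when $R(\gamma)\ge\delta_0^2$.

*Step 2: curves with $R\le\delta_0^2$.* For $\delta\le\delta_0$, let
$$\mathcal F_\delta=\{f_\gamma-f_\Gamma:\gamma\in\mathcal C,\ R(\gamma)\le\delta^2\}.$$
We may take $\delta_0$ so small that Theorem 3.1 gives $\beta r_\gamma\ge1$ for these curves. Then $f_\gamma=\min\{\beta^2d_\gamma^2,1\}$.

Choose the base point so that $s(0)=0$. By Theorem 3.1, the map $\xi\mapsto\gamma(L_\gamma\xi)-\Gamma(L_0\xi)$ has derivative of $L^2$ norm at most $C\sqrt\delta$. Discretizing also its initial value and $\beta$, we obtain
$$\log\mathcal N(\varepsilon)\le C\sqrt\delta/\varepsilon+C\log(2/\varepsilon).$$
Theorem 3.1 allows us to take $b=1$ and $v=C\delta$ in (4.17), and then $\mathcal J\le C\delta^{3/4}$.

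Take $x=c_1N\delta^2$ with $c_1$ small. For $\delta\ge A_1\delta_N$ with $A_1$ large, the supremum over $\mathcal F_\delta$ is at most
$$C\big(\delta^{3/4}N^{-1/2}+\delta^{-1/2}N^{-1}+\sqrt{c_1}\,\delta^2\big)\le\delta^2/8.$$
Apply this to all $\delta=2^{-j}\delta_0\ge A_1\delta_N$. The total exceptional probability is at most $C\exp(-cN^{1/5})$. The smallest such $\delta$ with $R(\gamma)\le\delta^2$ satisfies $\delta^2\le4\max\{R(\gamma),A_1^2\delta_N^2\}$. This gives (4.18). □

For $0<w\le1$, let $\mathcal H_w$ consist of the functions
$$g=\mathbf 1_{S(I)}(d_{\alpha_1}^2-d_{\alpha_2}^2)$$
with $|I|\le w$ and $|g|\le w^2$. Here each $\alpha_i$ is a unit speed arc in $T_1(\Gamma)$, of length at most $w$, with $\int|\alpha_i'-\mathbf e|^2\le w^3$ for some unit vector $\mathbf e$.

LEMMA 4.6. *For large $N$, with probability at least $1-N^{-3}$,*
$$|(P_N-P)g|\le Cw^{5/2}\varepsilon_N^{5/4}\qquad\text{for all }w\in[N^{-1/5},1]\text{ and }g\in\mathcal H_w. \tag{4.19}$$

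*Proof.* The classes increase with $w$, so it suffices to treat dyadic $w$. For an arc $\alpha$ as above, of length $\ell$, the map $\xi\mapsto\alpha(\ell\xi)-\alpha(0)-\ell\xi\mathbf e$ has derivative of $L^2[0,1]$ norm at most $w^2$.

Approximate the two arcs uniformly within $\varepsilon/\sqrt w$, and the endpoints of $I$ within $\varepsilon^2$. This produces brackets of $L^2(P)$ size $C\varepsilon$. By [3],
$$\log\mathcal N(\varepsilon)\le Cw^{5/2}/\varepsilon+C\log(2/\varepsilon).$$
In (4.17), take $b=w^2$, $v=w^{5/2}$ and $x=4\log N$. Then $\mathcal J\le Cw^{5/2}\sqrt{\log N}$, and the supremum is at most
$$C\big(w^{5/2}\sqrt{\log N/N}+w^2\log N/N\big)\le Cw^{5/2}\varepsilon_N^{5/4}.$$
A union bound over dyadic $w$ completes the proof. □

## 5. Conclusions

For the radial densities of Definition 1.1, least squares with a first-order regularizer recovers a closed curve at a fixed noise level, with Hausdorff error of order at most $(\log N/N)^{2/5}$. This rate is optimal for the profiles of Theorem 4.2. The right spring constant is the degenerate value found in [16], and the product (1.4) selects it without knowledge of the noise. For surfaces, Theorem 3.3 shows that the harmonic energy alone does not prevent spikes.

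Several questions are left open. Our model is uniform along the curve and isotropic across it. For nonuniform sampling, one expects that the spring constant must vary along the curve. Condition (ii) of Definition 1.1 excludes the uniform density on a tube, and we have not determined how the product behaves there. Finally, Theorem 4.1 concerns global minimizers, and we do not know whether they can be computed efficiently.
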